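\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof that \textsc{incorporate} Finds Core Vectors\\ of the Multicommodity Flow Game on a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outcome of a coalition game is stable, or in the \emph{core}, if no group of players can all profit by leaving. We consider stability in Papadimitriou's multicommodity flow game without side payments. Beeson and Shepherd proved that when the network is a path, every run of their greedy algorithm \textsc{incorporate} ends in the core. Their proof constructs Farkas certificates for coalitions and verifies them by a charging argument.

We give a direct proof of the same theorem in three short steps, with no linear programming. A saturated node can gain only by carrying less transit traffic. For a suitable node of a deviating coalition, this forces another member of the coalition to lose. The argument also gives their extension to spiders, in which the algorithm starts at the root and skips the commodities between different legs.
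\end{abstract}

\section{Introduction}

\subsection{Coalition Games}

In a coalition game without side payments, each nonempty set $S$ of players has a set $\Pi(S)$ of payoff vectors that it can achieve unaided. Let $\pi$ be a vector achievable by all the players together. An \emph{$S$-deviation} from $\pi$ is a vector $\pi'\in\Pi(S)$ under which every $u\in S$ \emph{gains}, meaning that $\pi'_u>\pi_u$. The vector $\pi$ is in the \emph{core} if no $S$ has a deviation. Beeson and Shepherd \cite{BS20} ask this only of proper subsets $S$. The proof below also covers the set of all players.

\subsection{The Multiflow Coalition Game}

We need the game only when its \emph{supply graph} $G=(V,E)$ is a tree. The players are the nodes, and node $v$ has a capacity $c_v\in[0,\infty]$. Each unordered pair $ab$ of distinct nodes has a demand $d_{ab}\ge 0$, where pairs that are not commodities have demand $0$. Write $P_{ab}$ for the node set of the path from $a$ to $b$.

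A \emph{flow} $f$ assigns an amount $0\le f_{ab}\le d_{ab}$ to each pair. The \emph{payoff} of $v$ and the \emph{transit} through $v$ are
\[
\pi_v(f)=\sum_{b\ne v}f_{vb},
\qquad
t_v(f)=\sum_{ab\,:\ v\in P_{ab}\setminus\{a,b\}}f_{ab}.
\]
Both kinds of traffic use up capacity, so $f$ is \emph{feasible} if
\begin{equation}\label{eq:cap}
\pi_v(f)+t_v(f)\le c_v\qquad\text{for all }v\in V.
\end{equation}
A coalition $S$ may use any feasible flow $g$ such that $P_{ab}\subseteq S$ whenever $g_{ab}>0$. The payoff vectors of these flows form $\Pi(S)$. We call such a $g$ an $S$-deviation from $f$ if $\pi_u(g)>\pi_u(f)$ for all $u\in S$.

\subsection{A Method for Computing Core Vectors}

To \emph{route} a pair $ab$ is to raise $f_{ab}$ as far as its demand and the capacities allow. The algorithm of \cite{BS20} routes each pair once, in the following order.

\begin{quote}
\textsc{incorporate}. Begin with $f=0$ and a single incorporated node $r$. While nodes remain, incorporate any new node $u$ adjacent to an incorporated node. Then route the pairs $uk$, where $k$ ranges over the previously incorporated nodes, nearest to $u$ first.
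\end{quote}

\noindent
We call these routing steps the \emph{round} of $u$; the round of $r$ is empty. Our purpose is to give a simpler proof of the main theorem of \cite{BS20}.

\begin{theorem}[{\cite[Theorem 1]{BS20}}]\label{thm:main}
Let $G$ be a path, with arbitrary capacities and demands. For every starting node and every order of incorporation that the algorithm allows, the payoff vector produced by \textsc{incorporate} belongs to the core.
\end{theorem}

The proof is in Section~\ref{sec:main}. Given a supposed deviation, it finds a member of the coalition whose payoff goes down.

A \emph{spider} is a tree with a root $r$ in which all other nodes have degree at most two. Its \emph{legs} are the components of $G-r$. In Section~\ref{sec:spider} the same argument yields the following.

\begin{corollary}[{\cite[Corollary 1 and Lemma 15]{BS20}}]\label{cor:spider}
Let $G$ be a spider. Run \textsc{incorporate} from the root, skipping every pair whose ends lie on different legs. The resulting payoff vector belongs to the core of the game with all its original demands. In particular, a core vector for a spider can be found in polynomial time.
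\end{corollary}

\subsection{Related Work}

Papadimitriou \cite{Pap01} proposed the game as a model of cooperation among the autonomous systems of the Internet. Markakis and Saberi \cite{MS05} deduced from Scarf's theorem \cite{Sca67} that its core is never empty. Yamada and Karasawa \cite{YK06} found a core vector on a path by a left-to-right greedy scan and reported an extension to spiders; we rely on \cite{BS20} for this description of their work. Beeson's thesis \cite{Bee19}, of which we have seen only the abstract, is a precursor of \cite{BS20}.

The only earlier proof of Theorem~\ref{thm:main} that we know is the one in \cite[Lemmas 4--14]{BS20}. It writes the existence of a deviation as a linear system with strict inequalities and applies Farkas' Lemma. After treating several special cases, it proves a Pre-Certificate Lemma by a charging argument. It then checks the four hypotheses of that lemma for certain ``anchor sets'' on the path. The certificates make sense in arbitrary supply graphs, which we do not consider.

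Three ingredients of our proof come from \cite{BS20}: the nesting property (B) below (their Lemma 2), stopping the algorithm once the coalition has been incorporated, and looking at the leftmost tight node (their Lemmas 12 and 13). What is new is the direct comparison of transit at that node. It makes the duality, the special cases, the charging argument and the anchor sets unnecessary. No result of the cited papers is assumed.

\subsection{Notation and Basics}

We write $[i,j]=\{i,i+1,\dots,j\}$. A node $v$ is \emph{tight} if the algorithm's current flow $f$ satisfies \eqref{eq:cap} with equality at $v$. Flow is never removed, so tight nodes stay tight. We use two facts about the algorithm.

\begin{itemize}
\item[(A)] \emph{If $ab$ has been routed and $P_{ab}$ has no tight node, then $f_{ab}=d_{ab}$.}
\item[(B)] \emph{If $f_{ab}>0$ and $v\in P_{ab}\setminus\{a,b\}$, then $f_{av}=d_{av}$.}
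\end{itemize}

\noindent
Fact (A) restates the routing rule. For (B), note that the incorporated set is always connected, so $v$ joins it before the later of $a$ and $b$. If the later one is $b$, then $av$ is routed in an earlier round than $ab$. If it is $a$, then $av$ precedes $ab$ in the round of $a$, as $v$ is nearer. Since $f_{ab}>0$, no node of $P_{av}\subseteq P_{ab}$ was tight just before $ab$ was routed. Now apply (A) to $av$ at that moment.

\section{Proof of Main Theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $g$ is an $S$-deviation from the output of the algorithm.

\medskip\noindent
\emph{Step 1: stop early.}
Let $f$ be the flow just after the round of the last member of $S$ to be incorporated. Later rounds cannot lower payoffs, so $g$ is also an $S$-deviation from $f$. Delete the nodes not yet incorporated, which neither $f$ nor $g$ uses. What remains is a path in which every pair has been routed, and its newest node is one of its ends. Number the path $1,2,\dots$ from that end, so that $1\in S$.

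\medskip\noindent
\emph{Step 2: find a tight node.}
Player $1$ gains, so $f_{1k}<g_{1k}\le d_{1k}$ for some $k$. Then $[1,k]\subseteq S$ because $g_{1k}>0$, and $[1,k]$ contains a tight node by (A). Let $v$ be the smallest tight node. Thus $[1,v]\subseteq S$.

\medskip\noindent
\emph{Step 3: find a loser.}
Player $v$ is tight and gains, so \eqref{eq:cap} forces $t_v(g)<t_v(f)$. The transit through $v$ is a sum over the pairs $ab$ with $a<v<b$. Hence some $a<v$ has
\begin{equation}\label{eq:loss}
\sum_{b>v}g_{ab}<\sum_{b>v}f_{ab}.
\end{equation}
The right side is positive, so $f_{av}=d_{av}$ by (B). No node before $v$ is tight, so by (A) we also have $f_{ab}=d_{ab}$ for all $b<v$ with $b\ne a$. Therefore $g_{ab}\le f_{ab}$ for all $b\le v$ with $b\neq a$. Adding these inequalities to \eqref{eq:loss} gives $\pi_a(g)<\pi_a(f)$. But $a\in S$, a contradiction.
\end{proof}

\section{Extension to Spiders}\label{sec:spider}

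\begin{proof}[Proof of Corollary~\ref{cor:spider}]
Facts (A) and (B) still hold, since in (B) the pair $av$ is skipped only if $ab$ is. Suppose that $g$ is an $S$-deviation from the output. By restricting $g$ to one component of $G[S]$, we may assume that $S$ is connected.

Choose $s\in S$, taking $s=r$ if $r\in S$. As $s$ gains, $g$ exceeds the output on some pair $sk$, and so $P_{sk}\subseteq S$. By the choice of $s$, the root is not an inner node of this path. Hence $P_{sk}\subseteq L\cup\{r\}$ for some leg $L$.

Let $f$ be the flow just after the round of the outermost member of $S\cap L$, and delete the nodes of $L$ beyond that member. Number the path from that member to the root as $1,\dots,m=r$, and give all other nodes larger numbers. Every pair within $[1,m]$ has been routed. Since $f_{sk}<g_{sk}\le d_{sk}$, fact (A) gives a tight node in $P_{sk}$. Since $S$ is connected and contains both $1$ and $P_{sk}$, the smallest tight node $v$ satisfies $v\le m$ and $[1,v]\subseteq S$.

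As before, $t_v(g)<t_v(f)$. The skipping ensures that $t_r(f)=0$, so $v<m$. The pairs that transit $v$ are therefore exactly those with $a<v<b$, and Step 3 applies word for word.

Finally, the algorithm routes at most $\binom{|V|}{2}$ pairs, each with $O(|V|)$ comparisons and subtractions.
\end{proof}

\section{Conclusion}

On a path, the stability of \textsc{incorporate} comes down to the capacity constraint of one node per deviation. The proof also shows why the incorporated set should grow contiguously. Facts (A) and (B) hold for any greedy order that routes each path after its subpaths, yet such an order can miss the core \cite[Figure 2]{BS20}. Contiguous growth supplies a moment at which the coalition contains an end of the incorporated path. This is what places the loser of Step 3 inside the coalition.

\end{document}
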